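\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\lev}{\boldsymbol{\delta}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Convergence of Learned Spectral Regularization:
A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this note we give a short proof of the theorem, due to Kabri et
al.\ and extended by Burger and Kabri, that supervised learning of a spectral
filter yields a convergent regularization. Each coefficient of the
reconstruction error is a convex combination of a signal term and a noise
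term. One use of the convexity of the square therefore replaces the
bias--variance expansion and the four estimates that follow it in the earlier
proofs.

The argument treats matched and a-priori training noise together and does not
need the noise to be centered. A variant gives the convergence theorems for
post-processing and adversarial regularization, the former under a weaker
condition on the data, which is also necessary.
\end{abstract}

\section{Introduction}
Reconstruction methods for inverse problems are increasingly fitted to data
instead of being designed by hand. Regularization theory (cf.\ \cite{EHN}) asks
two things of such a method: it should depend continuously on the
measurement, and it should approach a generalized inverse as the noise
disappears. Both questions are accessible for methods that are diagonal in the
singular system of the forward operator. Filters of this kind are learned from
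data in \cite{CCO,BBM}, while \cite{Alberti,Banert} study learned quadratic
regularizers that need not be diagonal.

Convergence of the filter with minimal mean squared error was first proved by
Kabri et al.\ \cite[Theorem~3]{Kabri}. Burger and Kabri
\cite[Theorem~1]{BK} state it uniformly over the noise distribution and make
it the basis of their analysis. By modifying its proof, they obtain
convergence for training noise chosen a priori, for post-processing and for
adversarial regularization \cite[Theorems~2--4]{BK}. Each of these proofs
expands the error into a bias series and a variance series and estimates both
of them twice, once for small and once for large indices. The later work
\cite{BKKLW} refers to \cite{Kabri} for convergence and adds convergence
rates.

Our aim is to prove these results with less work. The $n$-th coefficient of
the error is a weighted mean of $-x_n$, the error made by discarding the
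$n$-th mode, and $\epsilon_n/\sigma_n$, the error made by inverting it
exactly. Its square is thus at most the same weighted mean of the two squares.
For the learned weights, this bound is a summable sequence times a factor in
$[0,1]$ that vanishes with the noise level, and the theorem follows. Apart
from the singular value expansion, we use only Parseval's identity and the
monotone and dominated convergence theorems.

The inequality itself is classical. It is the one-dimensional case of the
energy estimate
$\|A(\hat x-x)\|^2+\alpha\|\hat x-x\|^2\le\|\epsilon\|^2+\alpha\|x\|^2$ for a
Tikhonov reconstruction $\hat x$, and combining quadratic bounds on signal and
noise into a single one is familiar from optimal recovery \cite{MM}. What we
contribute is its use mode by mode for the learned filter. The closest earlier
estimate we know is \cite[Remark~2]{BKKLW}, which we discuss in
Section~\ref{sec:comp}.

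Section~\ref{sec:setting} fixes the setting of \cite{BK}.
Section~\ref{sec:mse} contains the main proof and recovers
\cite[Theorems~1 and~2]{BK}. The other two theorems of \cite{BK} are proved in
Sections~\ref{sec:den} and~\ref{sec:adv}, and Section~\ref{sec:comp} compares
the arguments.

\section{Data-Driven Regularization in the Spectral Model}\label{sec:setting}
We describe the reconstruction operators, then the noise, and finally the
notion of convergence.

\subsection{Spectral reconstruction operators}
Let $A:X\to Y$ be a compact linear operator with infinite-dimensional range
between real Hilbert spaces, and let $\{\sigma_n;u_n,v_n\}_{n\in\N}$ be a
singular system. Thus $\sigma_n>0$, $Au_n=\sigma_nv_n$, and $\{u_n\}$ and
$\{v_n\}$ are orthonormal bases of $N(A)^\perp$ and $\overline{R(A)}$. We write
$x_n=\langle x,u_n\rangle$ and denote by $P=A^\dagger A$ the orthogonal
projection onto $N(A)^\perp$. Every method below has the form
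\begin{equation}\label{eq:R}
 Ry=\sum_{n\in\N}\frac{\sigma_n}{\sigma_n^2+\lambda_n}\langle y,v_n\rangle u_n,
 \qquad \lambda_n\ge0,
\end{equation}
and is applied to a measurement $y=Ax+\epsilon$. As in the theorems of
\cite{BK}, the training data follow a fixed distribution $\pi^*$, which enters
through $\Pi_n=\E_{x\sim\pi^*}[x_n^2]$. We use the following part of
\cite[Assumption~1]{BK} throughout.

\begin{assumption}\label{ass}
We have $\Pi_n>0$ for all $n\in\N$ and $\sum_{n\in\N}\Pi_n<\infty$.
\end{assumption}

\subsection{Noise and reconstruction error}
The operator \eqref{eq:R} sees the noise only through the random variables
$\epsilon_n=\langle\epsilon,v_n\rangle$. A noise distribution $\nu$ may
therefore be the law of any sequence of real random variables, which includes
white noise. Its coefficients and its level are
\[
 \Delta_n(\nu)=\E_{\epsilon\sim\nu}[\epsilon_n^2],
 \qquad
 \lev(\nu)=\sup_{n\in\N}\sqrt{\Delta_n(\nu)}.
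\]
For a family $\Phi$ of noise distributions and $a>0$, the family $a\cdot\Phi$
consists of the laws of $a\epsilon$ with $\epsilon\sim\nu\in\Phi$. This scaling
multiplies each $\Delta_n$ by $a^2$.

Since $\langle Ax+\epsilon,v_n\rangle=\sigma_nx_n+\epsilon_n$, the $n$-th
coefficient of $R(Ax+\epsilon)-Px$ is
\begin{equation}\label{eq:e}
 e_n=t_n\,(-x_n)+(1-t_n)\,\frac{\epsilon_n}{\sigma_n},
 \qquad
 t_n=\frac{\lambda_n}{\sigma_n^2+\lambda_n}\in[0,1].
\end{equation}
By Parseval's identity and monotone convergence, the mean squared error at
$x\in X$ is
\begin{equation}\label{eq:risk}
 \mathcal E(R,x,\nu)
 :=\E_{\epsilon\sim\nu}\left[\|R(Ax+\epsilon)-Px\|^2\right]
 =\sum_{n\in\N}\E[e_n^2].
\end{equation}
Here the norm of a divergent orthogonal series is read as $+\infty$. A finite
bound on \eqref{eq:risk} thus also shows that the series defining
$R(Ax+\epsilon)$ converges in $X$ almost surely.

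\subsection{Convergent regularization methods}
The parameters $\lambda_n$ are learned with a training noise $\mu$, which may
differ from the noise $\nu$ of the actual problem. For linear problems and the
fixed prior $\pi^*$, the definitions of \cite[Section~2.3]{BK} take the
following form.

\begin{definition}\label{def}
A family $\{R_\mu\}_{\mu\in\Psi}$ of continuous operators $Y\to X$ is a
convergent data-driven regularization of $A^\dagger$, for problem noise in a
family $\Phi$, if there is a rule $\mu(\delta,\nu)\in\Psi$ such that for every
$x\in X$
\[
 \lim_{\delta\to0}\ \sup_{\nu\in\Phi,\ \lev(\nu)\le\delta}
 \mathcal E(R_{\mu(\delta,\nu)},x,\nu)=0.
\]
The rule is called a-priori if it does not depend on $\nu$.
\end{definition}

For $x\in N(A)^\perp$ we have $Px=x$, and \eqref{eq:risk} is the error that
appears in the theorems of \cite{BK}.

\section{Supervised Learning of Spectral Filters}\label{sec:mse}
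Supervised training with noise uncorrelated to the data selects the $n$-th
filter coefficient $g$ by minimizing $(1-\sigma_ng)^2\Pi_n+g^2\Delta_n(\mu)$.
The minimizer is $g=\sigma_n\Pi_n/(\sigma_n^2\Pi_n+\Delta_n(\mu))$. The learned
operator $R^{\mathrm{mse}}_\mu$ is therefore \eqref{eq:R} with
\[
 \lambda_n=\frac{\Delta_n(\mu)}{\Pi_n}.
\]

\begin{theorem}[Error bound]\label{thm:main}
Let $x\in X$ and $c,\delta>0$. If $\lev(\mu)\le\delta$ and
$\Delta_n(\nu)\le c\,\Delta_n(\mu)$ for all $n\in\N$, then
\begin{equation}\label{eq:main}
 \mathcal E(R^{\mathrm{mse}}_\mu,x,\nu)
 \le\sum_{n\in\N}\frac{\delta^2}{\sigma_n^2\Pi_n+\delta^2}\,(x_n^2+c\,\Pi_n).
\end{equation}
The right-hand side does not depend on $\mu$ or $\nu$ and tends to zero as
$\delta\to0$.
\end{theorem}

\begin{proof}
The weight in \eqref{eq:e} is
$t_n=\Delta_n(\mu)/(\sigma_n^2\Pi_n+\Delta_n(\mu))$, so that
$(1-t_n)\Delta_n(\mu)/\sigma_n^2=t_n\Pi_n$. By convexity of the square,
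\begin{equation}\label{eq:key}
 \E[e_n^2]\le t_nx_n^2+(1-t_n)\frac{\Delta_n(\nu)}{\sigma_n^2}
 \le t_n\,(x_n^2+c\,\Pi_n).
\end{equation}
As $t_n$ increases with $\Delta_n(\mu)\le\delta^2$, summation gives
\eqref{eq:main}. The limit follows by dominated convergence, because
$\sigma_n^2\Pi_n>0$ and $\sum_n(x_n^2+c\,\Pi_n)<\infty$.
\end{proof}

Both supervised convergence theorems of Burger and Kabri are special cases.

\begin{corollary}[Convergence, {\cite[Theorem~1]{BK}}]\label{cor:conv}
Let $\Psi$ be the set of all $\mu$ for which $R^{\mathrm{mse}}_\mu$ is
continuous. Then $\{R^{\mathrm{mse}}_\mu\}_{\mu\in\Psi}$ is a convergent
data-driven regularization of $A^\dagger$ for problem noise in $\Psi$, and for
every $x\in X$
\[
 \lim_{\delta\to0}\ \sup_{\nu\in\Psi,\ \lev(\nu)\le\delta}
 \mathcal E(R^{\mathrm{mse}}_\nu,x,\nu)=0.
\]
\end{corollary}

\begin{proof}
The operators are continuous by the definition of $\Psi$. Apply
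Theorem~\ref{thm:main} with $\mu=\nu$ and $c=1$.
\end{proof}

\begin{corollary}[A-priori training noise, {\cite[Theorem~2]{BK}}]
\label{cor:apriori}
Let $\ell:\N\to\R$, and let $\mu(\delta)$ satisfy $\lev(\mu(\delta))\le\delta$
and $\Delta_n(\mu(\delta))\ge\delta^2\ell(n)$ for all $n$ and $\delta>0$. For
$c>0$ put $\Phi_c=\{\nu\mid\Delta_n(\nu)\le c\,\ell(n)\text{ for all }n\}$.
Then for every $x\in X$
\[
 \lim_{\delta\to0}\ \sup_{\nu\in\delta\cdot\Phi_c}
 \mathcal E(R^{\mathrm{mse}}_{\mu(\delta)},x,\nu)=0.
\]
For white training noise, $\Delta_n(\mu(\delta))=\delta^2$, the supremum may be
taken over all $\nu$ with $\lev(\nu)\le\delta$.
\end{corollary}

\begin{proof}
In the first case
$\Delta_n(\nu)\le c\,\delta^2\ell(n)\le c\,\Delta_n(\mu(\delta))$, and in the
second $\Delta_n(\nu)\le\delta^2=\Delta_n(\mu(\delta))$. So
Theorem~\ref{thm:main} applies.
\end{proof}

White training noise belongs to $\Psi$, since its filter coefficients are at
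most $\sup_n\sigma_n\Pi_n/\delta^2$. Definition~\ref{def} is therefore
satisfied for every family $\Phi$ of problem noise.

\begin{remark}\label{rem:prior}
The convexity inequality holds for each realization. Hence $x$ may be random,
with any dependence between $x$ and $\epsilon$, if $x_n^2$ is replaced by
$\E[x_n^2]$ in \eqref{eq:main}. For $x\sim\pi^*$ and $c=1$ the averaged error is
at most $2B(\delta)$, where
\[
 B(\delta)=\sum_{n\in\N}\frac{\delta^2\,\Pi_n}{\sigma_n^2\Pi_n+\delta^2}
 \longrightarrow0\qquad(\delta\to0).
\]
This is convergence over the prior in the sense of \cite{BK}. If $\mu=\nu$ is
centered white noise of level $\delta$, independent of $x$, then
$\E[e_n^2]=t_n^2\Pi_n+t_n(1-t_n)\Pi_n=t_n\Pi_n$, and the averaged error equals
$B(\delta)$ (cf.\ \cite[Section~3.1]{Kabri}). On average over the prior, the
bound is thus within a factor two of the worst case.
\end{remark}

\begin{remark}
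The version in \cite[Theorem~3]{Kabri} allows modes with $\Pi_n=0$, on which
both $x_n$ and the filter coefficient vanish. These modes have $e_n=0$ and can
be omitted from all sums, so that version is covered as well.
\end{remark}

\section{Regularization with a Learned Denoiser}\label{sec:den}
In this section the training noise is added in $X$. We put
$\tilde\Delta_n(\mu)=\E_{\epsilon\sim\mu}[\langle\epsilon,u_n\rangle^2]$ and
define $\lev(\mu)$ with these coefficients. The learned denoiser multiplies
the $n$-th mode by $\Pi_n/(\Pi_n+\tilde\Delta_n(\mu))$.

\subsection{Post-processing}\label{sec:post}
Applying the denoiser after $A^\dagger$ gives the operator
$R^{\mathrm{post}}_\mu$, which is \eqref{eq:R} with
\[
 \lambda_n=\frac{\sigma_n^2\tilde\Delta_n(\mu)}{\Pi_n}.
\]
Again we extract the factor $t_n$ from both terms of \eqref{eq:e}. The
following variant of Theorem~\ref{thm:main} does this here and in the next
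section.

\begin{lemma}\label{lem}
Fix $x\in X$ and sequences $s_n>0$ and $w_n\ge0$ with $\sum_nw_n<\infty$. If the
parameters of \eqref{eq:R} and the noise $\nu$ satisfy
\[
 \sigma_n^2\Delta_n(\nu)\le\lambda_n^2w_n
 \qquad\text{and}\qquad
 \frac{\lambda_n}{\sigma_n^2}\le\frac{\delta^2}{s_n}
\]
for all $n\in\N$, then
\[
 \mathcal E(R,x,\nu)
 \le2\sum_{n\in\N}\left(\frac{\delta^2}{s_n+\delta^2}\right)^2(x_n^2+w_n),
\]
and the right-hand side tends to zero as $\delta\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:e}, the inequality $(a+b)^2\le2a^2+2b^2$ and the first hypothesis,
\[
 \E[e_n^2]\le2t_n^2x_n^2+\frac{2\sigma_n^2\Delta_n(\nu)}{(\sigma_n^2+\lambda_n)^2}
 \le2t_n^2\,(x_n^2+w_n).
\]
As $t_n$ increases with $\lambda_n/\sigma_n^2$, the second hypothesis gives
$t_n\le\delta^2/(s_n+\delta^2)$. Sum over $n$ and use dominated convergence.
\end{proof}

\begin{theorem}\label{thm:post}
Suppose that $\sum_n\Pi_n^2/\sigma_n^2<\infty$, and let $x\in X$ and $c>0$. Then
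$\mathcal E(R^{\mathrm{post}}_\mu,x,\nu)\to0$ as $\delta\to0$, uniformly over all
$\mu,\nu$ with $\lev(\mu)\le\delta$ and
$\Delta_n(\nu)\le c\,\tilde\Delta_n(\mu)^2$ for all $n\in\N$.
\end{theorem}

\begin{proof}
We have
$\sigma_n^2\Delta_n(\nu)\le c\,\sigma_n^2\tilde\Delta_n(\mu)^2
=c\,\lambda_n^2\Pi_n^2/\sigma_n^2$ and $\lambda_n/\sigma_n^2\le\delta^2/\Pi_n$.
Apply Lemma~\ref{lem} with $w_n=c\,\Pi_n^2/\sigma_n^2$ and $s_n=\Pi_n$.
\end{proof}

\begin{corollary}[{\cite[Theorem~3]{BK}}]\label{cor:post}
Suppose that $d\,\Pi_n\le\sigma_n^2$ for some $d>0$ and all $n$. Let
$\ell:\N\to[0,\infty)$, and let $\mu(\delta)$ satisfy
$\lev(\mu(\delta))\le\delta$ and
$\tilde\Delta_n(\mu(\delta))\ge\delta^2\ell(n)$ for all $n$ and $\delta>0$. For
$c>0$ put $\Phi_c^2=\{\nu\mid\Delta_n(\nu)\le c\,\ell(n)^2\text{ for all }n\}$.
Then for every $x\in X$
\[
 \lim_{\delta\to0}\ \sup_{\nu\in\delta^2\cdot\Phi_c^2}
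 \mathcal E(R^{\mathrm{post}}_{\mu(\delta)},x,\nu)=0.
\]
For white training noise, $\tilde\Delta_n(\mu(\delta))=\delta^2$, the supremum
may be taken over all $\nu$ with $\lev(\nu)\le\delta^2$.
\end{corollary}

\begin{proof}
The sequence $\Pi_n^2/\sigma_n^2\le\Pi_n/d$ is summable, and
$\Delta_n(\nu)\le c\,\delta^4\ell(n)^2\le c\,\tilde\Delta_n(\mu(\delta))^2$. So
Theorem~\ref{thm:post} applies. White training noise is the case $\ell\equiv1$,
$c=1$.
\end{proof}

The sign condition $\ell\ge0$ is implicit in \cite[Theorems~3 and~4]{BK}, whose
proofs square the lower bound on the training noise in the same way.

\begin{remark}
The summability condition in Theorem~\ref{thm:post} is necessary. For $x=0$,
$\tilde\Delta_n(\mu)=\delta^2$ and $\Delta_n(\nu)=c\,\delta^4$, formula
\eqref{eq:e} gives
\[
 \mathcal E(R^{\mathrm{post}}_\mu,0,\nu)
 =\sum_{n\in\N}\frac{c\,\delta^4}{(\Pi_n+\delta^2)^2}\,\frac{\Pi_n^2}{\sigma_n^2}.
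\]
Since $\Pi_n$ is bounded, this is infinite for every $\delta>0$ if the condition
fails.
\end{remark}

\subsection{The denoiser as a proximal map}
Using the denoiser as a proximal map leads to \eqref{eq:R} with
$\lambda_n=\tilde\Delta_n(\mu)/\Pi_n$, see \cite[Section~4.2]{BK}.
Theorem~\ref{thm:main} and its proof hold for this operator with
$\tilde\Delta_n(\mu)$ in place of $\Delta_n(\mu)$.

\section{Adversarially Learned Regularizers}\label{sec:adv}
Spectral versions of the adversarial regularizers of \cite{Lunz,MSB} are
derived in \cite[Section~5]{BK}. The convergence statements concern the
resulting explicit filters, which we take as definitions. Both contain a fixed
penalty weight $\beta>0$.

\subsection{Gradient penalty}
The operator $R^{\mathrm{adv},\beta}_\mu$ is \eqref{eq:R} with
\[
 \lambda_n=\frac{3}{8\beta}\,
 \frac{\Delta_n(\mu)}{3\sigma_n^2\Pi_n+\Delta_n(\mu)}.
\]

\begin{theorem}\label{thm:adv}
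Suppose that $\sum_n\sigma_n^2<\infty$, and let $x\in X$ and $c,\beta>0$. Then
$\mathcal E(R^{\mathrm{adv},\beta}_\mu,x,\nu)\to0$ as $\delta\to0$, uniformly
over all $\mu,\nu$ with $\lev(\mu)\le\delta$ and
$\Delta_n(\nu)\le c\,\Delta_n(\mu)^2$ for all $n\in\N$.
\end{theorem}

\begin{proof}
Let $\delta\le1$ and $M=\frac{8\beta}{3}(1+3\sup_n\sigma_n^2\Pi_n)$. The formula
for $\lambda_n$ gives $\Delta_n(\mu)\le M\lambda_n$ and
$\lambda_n\le\delta^2/(8\beta\sigma_n^2\Pi_n)$. Apply Lemma~\ref{lem} with
$w_n=cM^2\sigma_n^2$ and $s_n=8\beta\sigma_n^4\Pi_n$.
\end{proof}

\begin{corollary}[{\cite[Theorem~4]{BK}}]\label{cor:adv}
Suppose that $\sum_n\sigma_n^2<\infty$. Let $\ell$ and $\Phi_c^2$ be as in
Corollary~\ref{cor:post}, and let $\mu(\delta)$ satisfy
$\lev(\mu(\delta))\le\delta$ and $\Delta_n(\mu(\delta))\ge\delta^2\ell(n)$ for
all $n$ and $\delta>0$. Then for every $x\in X$ and $\beta>0$
\[
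 \lim_{\delta\to0}\ \sup_{\nu\in\delta^2\cdot\Phi_c^2}
 \mathcal E(R^{\mathrm{adv},\beta}_{\mu(\delta)},x,\nu)=0.
\]
For white training noise, $\Delta_n(\mu(\delta))=\delta^2$, the supremum may be
taken over all $\nu$ with $\lev(\nu)\le\delta^2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:adv} applies, since
$\Delta_n(\nu)\le c\,\delta^4\ell(n)^2\le c\,\Delta_n(\mu(\delta))^2$. White
training noise is the case $\ell\equiv1$, $c=1$.
\end{proof}

\subsection{Source condition penalty}
This penalty yields $\lambda_n=\Delta_n(\mu)/(8\beta\Pi_n)$. The sequence
$8\beta\Pi_n$ satisfies Assumption~\ref{ass}, so Theorem~\ref{thm:main} applies
with this sequence in place of $\Pi_n$.

\section{Comparison with the earlier proofs}\label{sec:comp}
In our notation, the proofs of \cite[Theorem~3]{Kabri} and
\cite[Theorem~1]{BK} start from the expansion
\begin{equation}\label{eq:bv}
 \E[e_n^2]=t_n^2x_n^2+(1-t_n)^2\frac{\Delta_n(\nu)}{\sigma_n^2},
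\end{equation}
in which the mixed term vanishes for centered noise. Table~\ref{tab} lists the
steps that follow in \cite{BK}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Step & Proof of \cite[Theorem~1]{BK} & Theorem~\ref{thm:main}\\
\hline
Mixed term & zero for centered noise & does not arise\\
Bias, large $n$ & bounded by $x_n^2$ & part of \eqref{eq:key}\\
Variance, large $n$ & bounded by $\Pi_n/2$ & part of \eqref{eq:key}\\
Bias, small $n$ & bounded by $\delta^2x_n^2/(\sigma_n^2\Pi_n)$
 & part of \eqref{eq:key}\\
Variance, small $n$ & bounded by $\delta^2/\sigma_n^2$ & part of \eqref{eq:key}\\
Limit & cutoff index, then threshold for $\delta$ & dominated convergence\\
Case $\mu\ne\nu$ & modified proof & included
\end{tabular}
\caption{The steps of the two proofs in the supervised case.}
\label{tab}
\end{table}

Choosing a cutoff index is just the usual proof of dominated convergence for
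series, so quoting that theorem is not by itself a simplification. With that
change alone, one would still derive \eqref{eq:bv} and then find, for each of
its two terms, a summable majorant and a limit that is uniform in $\nu$. The
saving comes from \eqref{eq:key}, which does all of this at once: its second
factor is the majorant, and its first factor gives the uniform limit.

The estimate in \cite[Remark~2]{BKKLW} also starts from \eqref{eq:bv}, with
$\mu=\nu$. It rewrites the right-hand side as $t_n\Pi_n$ times a weighted mean of
$1$ and $x_n^2/\Pi_n$, and bounds this mean by
$\max\{1,\sup_nx_n^2/\Pi_n\}$. This gives rates for those $x$ with
$x_n^2=O(\Pi_n)$. Bounding the mean separately for each $n$ would lead to an
estimate like \eqref{eq:main} for centered noise. Applying convexity to the
error coefficient itself avoids the expansion, its rearrangement and the
centering.

\section{Conclusion}
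In this note we derived the convergence of the supervised spectral filter from
the single inequality \eqref{eq:key}, for every $x$ and uniformly over the
admissible training and problem noise. The theorems on post-processing and
adversarial regularization follow from the same error formula \eqref{eq:e},
each by a choice of two sequences in Lemma~\ref{lem}. In every case the
hypothesis on the training noise has the same role: it lets the weight $t_n$,
which governs the error for exact data, control the propagated noise as well.

\end{document}
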